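# A Short Proof of Practical Soundness for Verifiers of Deployed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate should apply to the network that is actually run, and that network computes in floating-point, often in an unknown order. Szász, Bánhelyi, and Jelasity recently proved that interval and symbolic propagation cover every order once each product is widened by a relative amount $\Delta$. We give a shorter, self-contained proof with the same $\Delta$ and the same hypotheses. *The constant $\Delta$ is the solution of one linear inequality, and soundness then follows by applying interval inclusion to a single execution.* The proof extends to ReLU activations, rounding inside the verifier, overflow, and underflow. In one case, symbolic propagation with underflow, the published safeguard is insufficient. We give a three-neuron counterexample and prove soundness with a corrected constant term.

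## 1 Introduction

A neural network verifier bounds the outputs of a network over a set of inputs. In deployment, these outputs also depend on how each sum is ordered and parenthesized, that is, on its *expression tree*. Bounds for the real-valued network can miss the deployed outputs, and an attacker can exploit the gap [2–4]. A verifier is *practically sound* if its bounds hold for every execution that the environment may choose.

Szász et al. [1] construct two verifiers for this setting, FPSoundIBP and FPSoundSymbolic. Their central theorem, Proposition 3, states that widened symbolic propagation encloses every floating-point execution of a deep linear network. Its proof rests on five earlier statements: a bound on products of rounding factors, two enclosures for inner products, and two distributive laws for intervals. An induction then compares two arrangements of an interval expression. ReLU, overflow, and underflow are treated afterwards.

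We fix one execution and attach to each neuron a vector of real coefficients that reproduces its computed value exactly. These vectors obey the verifier's own recursion, with numbers in place of intervals, so they lie in the verifier's intervals. None of the five statements is used, and no other rounding error bound is imported.

The contributions are the following.

- We prove the central theorem of [1], and its counterpart for interval bound propagation (IBP), from one lemma whose proof is a single inequality.
- We carry the same induction through ReLU, overflow, and underflow, treating gradual underflow and flush-to-zero together.
- We show that the symbolic underflow check described in [1] admits a false certificate, and we repair it.

## 2 Related Work

Zombori et al. [3] and Jia and Rinard [4] used numerical error to mislead verifiers. Szász et al. [2] identified the unknown expression tree as a general obstacle, which they address in [1]. The algorithms studied here are theirs, and we know of no other proof of their theorem. The monotone comparison in Appendix B also develops their Observations 1 and 2.

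The inner product bound is classical. Higham [5, Section 3.1] derives it by estimating products of factors $1+\delta$, and sharper bounds are known [7, 8]. We start instead from the identity that the error of a sum is the sum of its local errors; see [5, Eq. (4.2)] and [6]. Closing this identity into a linear inequality is elementary and may be folklore. Distributing the resulting error according to signs is the device of Oettli and Prager [9].

Beuzeville et al. [10] and El Arar et al. [11] analyze floating-point inference as inference with perturbed parameters. Murray [12] uses this view for Lipschitz-based certification, with absolute terms for underflow and layerwise overflow checks. The inclusion property goes back to Moore [13]. Linear interval expressions, including a constant term that absorbs underflow, are due to Miné [14], and the ReLU relaxation is a variant of DeepZ [15]. Our contribution is the short route from these ideas to the theorem of [1].

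## 3 Background: Networks, Floating-Point, Intervals

A network is a directed acyclic graph. Its sources are the inputs $x_k$, each ranging over an interval $\Xi_k$, and the constant $x_0=1$ with $\Xi_0=[1,1]$, which supplies biases. Every other node is a neuron. Neuron $i$ computes $\sum_j\theta_{ij}v_j$ from the values $v_j$ of its predecessors and then applies the identity or ReLU. The network is *deep linear* if all activations are the identity.

**Executions.** An expression tree has the multiplications at its leaves and binary additions at its other nodes. Each operation has an *exact result* $s$, determined by the operands it receives. Its *error* is the returned value minus $s$. An *execution* consists of an input in the given ranges, a tree for each neuron, and a returned value for each operation. We write $z_i$ for the computed inner product and $v_i$ for the value after activation.

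**Floating-point.** Let the coarsest deployment format have machine epsilon $\mu$, smallest positive normal number $N$, and largest finite number $\Omega$. Let $\mathbb F$ be its set of numbers, with the exponent unbounded above and with subnormals removed if the environment may flush them. The smallest positive element $\eta$ of $\mathbb F$ is $\mu N$ or $N$, accordingly.

The neighbors $\lfloor s\rfloor\le s\le\lceil s\rceil$ of a real $s$ in $\mathbb F$ are the nearest multiples of the local spacing $g(s)$. This spacing is a power of two: it is $\eta$ for $|s|<N$, and $\mu2^q$ for $N\le 2^q\le|s|<2^{q+1}$.

An operation with $|s|\le\Omega$ may return any number in $[\lfloor s\rfloor,\lceil s\rceil]$. This allows all rounding modes, higher precision in any operation, fused multiply-add, and flushing. Thus

$$|\text{error}|\le g(s)\le\max(\mu|s|,\eta).\tag{1}$$

We count $|s|>\Omega$ as overflow. An execution is *regular* if every error has magnitude at most $\mu|s|$. Every execution without underflow or overflow is regular.

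**Intervals.** The only property of interval arithmetic that we need is *inclusion*:

$$a\in A,\ b\in B\quad\Longrightarrow\quad a+b\in A+B,\quad ab\in AB.\tag{2}$$

Outward rounding preserves it. The verifier may therefore evaluate the interval formulas below exactly or with outward rounding, in any order. We assume that it gives no verdict if its own intervals become unbounded.

A linear interval expression is stored as a vector $C$ of interval coefficients, one per variable. Its *concretization* is $\gamma(C)=\sum_k C^{(k)}\Xi_k$. By inclusion, $c\cdot\xi\in\gamma(C)$ whenever $c\in C$ coordinatewise and every $\xi_k\in\Xi_k$.

## 4 Soundness in Deployment

**Assumptions.** As in [1], the maximal fan-in $n$ satisfies $n\mu<1$, and neurons are evaluated numerically. Each node has one value, these values and the weights are read exactly, and ReLU is exact. Put

$$\Delta=\frac{n\mu}{1-n\mu},\qquad I=[1-\Delta,\,1+\Delta].$$

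We first consider regular executions and lift this restriction in Section 4.4. The proofs are in Appendices A and B.

### 4.1 One Inner Product

Let $S$ be the total magnitude of the summands and $E$ the total magnitude of the errors. No intermediate result exceeds $S+E$ in magnitude, whatever the tree. In a regular execution this gives $E\le n\mu(S+E)$, which is precisely $E\le\Delta S$. The lemma records this with an extra parameter $\tau$, which is zero until Section 4.4.

**Lemma 1.** *Let an expression tree with at most $n$ leaves return $\hat s$, and let $t_j$ be the exact results at its leaves. Suppose that each operation with exact result $s$ errs by at most $\mu|s|+\tau$, where $\tau\ge0$. Then*

$$\hat s=\sum_j d_jt_j+r\qquad\text{for some } d_j\in I\text{ and }|r|\le\frac{2n\tau}{1-n\mu}.$$

### 4.2 Deep Linear Networks

IBP maintains an interval $B_i$ at each node, and symbolic propagation maintains an interval vector $C_i$. At source $k$, let $B_k=\Xi_k$ and let $C_k$ be the unit vector $e_k$. At a neuron, Eqs. (5) and (7) of [1] prescribe

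$$B_i=\sum_j\theta_{ij}B_jI,\qquad C_i=\sum_j\theta_{ij}C_jI,\tag{3}$$

where the second formula is evaluated coordinatewise.

**Theorem 1** (Szász et al. [1])**.** *In every regular execution of a deep linear network, each neuron satisfies $v_i\in B_i$ and $v_i\in\gamma(C_i)$.*

The interval $\gamma(C_i)$ does not depend on the execution. It therefore contains the smallest interval enclosing the computed values over all inputs and all trees. This is Proposition 3 of [1].

Proposition 2 and Corollary 1 of [1] phrase the IBP result for floating-point evaluation on intervals. That version follows as well.

**Corollary 1.** *Evaluate a deep linear network by plain IBP, without the factors $I$, using outward rounding and any expression trees. If no underflow or overflow occurs, the resulting intervals $\hat B_i$ satisfy $\hat B_i\subseteq B_i$.*

**What becomes simpler.** The induction in [1] remembers an interval containing each computed value. It must then compare concretizing before a layer with concretizing after it, which requires the interval distributive laws and Eqs. (12)–(16) of that paper. Our induction remembers real coefficients that attain the value, so the rearrangement is ordinary linearity. Lemma 1, in turn, replaces the expansion into rounding factors, the inductive estimate of their products, and the argument about tree height.

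### 4.3 The Complete Verifiers

At a ReLU neuron, denote the right-hand sides of Eq. (3) by $B_i'$ and $C_i'$.

**FPSoundIBP** obtains $B_i$ by applying ReLU to both endpoints of $B_i'$.

**FPSoundSymbolic** computes $[l,u]=\gamma(C_i')$ and sets

$$C_i=\begin{cases}C_i'&\text{if }l>0,\\ 0&\text{if }u\le0,\\ \Lambda C_i'+e_{\rm new}&\text{otherwise.}\end{cases}\tag{4}$$

Here $\Lambda$ is an interval containing $\lambda=u/(u-l)$. The unit vector $e_{\rm new}$ belongs to a fresh variable with range $\Xi_{\rm new}=[0,-l]$, whose coefficient is zero in all earlier expressions.

**Theorem 2.** *With these rules, Theorem 1 holds for ReLU networks.*

### 4.4 Underflow and Overflow

Let $R_j$ be the verifier's range for node $j$, namely $B_j$ or $\gamma(C_j)$. At neuron $i$, enclose each product range $\theta_{ij}R_j$ in an interval $T_j=[a_j,b_j]$ with endpoints in $\eta\mathbb Z$. The outward rounding in [1, Appendix B] produces such intervals, with or without subnormals.

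**Overflow.** As in [1], the verifier flags a possible overflow unless

$$(1+\Delta)\sum_j\max(b_j,0)\le\Omega\quad\text{and}\quad(1+\Delta)\sum_j\max(-a_j,0)\le\Omega.\tag{5}$$

**Lemma 2.** *Let an expression tree have at most $n$ leaves, with exact results $t_j\in T_j$. If Eq. (5) holds, then no operation overflows, and the returned value lies in $\sum_jT_jI$, even if underflow occurs.*

**Underflow.** Replace the right-hand sides of Eq. (3), respectively, by

$$\sum_jT_jI\qquad\text{and}\qquad\sum_j\theta_{ij}C_jI+[-\kappa,\kappa]\,e_0,\qquad\text{where }\kappa=\frac{2n\eta}{1-n\mu}.\tag{6}$$

The IBP rule is that of [1]. The symbolic rule differs: [1] widens the constant term only when a check on endpoints fails, which Section 5 shows to be insufficient. In binary64 with $n\le10^6$, we have $\kappa<10^{-300}$.

**Theorem 3.** *Run either verifier on a ReLU network using Eqs. (5) and (6). If it raises no flag, then no execution overflows, and every execution satisfies $v_i\in R_i$ at every neuron.*

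## 5 A Numerical Counterexample

The symbolic check in [1, Appendices B.2.2 and B.3] concretizes each product and inspects the *endpoints* of its range. No widening takes place if tight enclosures of these endpoints avoid

$$D=\{t:\ 0<|t|<N/\mu\}.$$

**Setup.** Use binary32 or binary64 with round-to-nearest, with or without subnormals. Consider the network

$$x\in[0,1],\qquad y_1=\tfrac14x,\qquad y_2=x,\qquad z=8y_1-y_2.$$

**The certificate.** The four product ranges are $[0,\tfrac14]$, $[0,1]$, $[0,2(1+\Delta)]$, and $[-(1+\Delta),0]$. Each endpoint is exactly zero or has magnitude at least $\tfrac14$, and no coefficient underflows. The constant terms therefore remain zero. The coefficient of $x$ in the output is the interval $2I\cdot I-I\cdot I$, which is close to $1$ and stays positive after outward rounding. The verifier certifies $z\ge0$.

**The execution.** At the representable input $x=\eta$, the first product underflows. We get $y_1=0$, $y_2=\eta$, and $z=-\eta<0$.

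Underflow can thus occur inside a range whose endpoints pass the check. This example concerns the procedure as described in [1]; we have not examined its implementation. It does not affect Proposition 3 of [1], which assumes that no underflow occurs.

## 6 Conclusions and Limitations

The central theorem of [1] follows, with its original constant and hypotheses, from one linear inequality and interval inclusion. The same induction covers ReLU, and one monotone comparison adds overflow and IBP underflow. Symbolic propagation with underflow requires a change to the algorithm, and Eq. (6) supplies one.

The limitations of [1] remain. We require $n\mu<1$, and we do not cover approximate matrix algorithms that depart from the expression trees of the network. We make no claim that the bounds are tight.

## A Proofs

**Proof of Lemma 1.** Let $S=\sum_j|t_j|$, and let $E$ be the sum of the magnitudes of all errors in the tree. The value returned at a node is the sum of the $t_j$ and of the errors in its subtree. Hence $|\hat s-\sum_jt_j|\le E$, and the exact result of each addition has magnitude at most $S+E$.

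There are at most $n-1$ additions and fewer than $2n$ operations. Adding the error bounds of the leaves and of the additions gives

$$E\le\mu S+(n-1)\mu(S+E)+2n\tau\le n\mu(S+E)+2n\tau.\tag{7}$$

Thus $E\le\Delta S+2n\tau/(1-n\mu)$. We can therefore write $\hat s-\sum_jt_j=\rho S+r$ with $|\rho|\le\Delta$ and $r$ as claimed. Take $d_j=1+\rho\,\mathrm{sgn}(t_j)$. □

**Proof of Theorem 1.** Fix a regular execution, and let $\xi=(1,x)$ list its source values. We show in topological order that

$$v_i\in B_i,\qquad\text{and}\qquad v_i=c_i\cdot\xi\ \text{ for some real vector }c_i\in C_i.\tag{8}$$

At source $k$, take $c_k=e_k$. At neuron $i$, Lemma 1 with $\tau=0$ gives $d_j\in I$ such that

$$v_i=z_i=\sum_j\theta_{ij}v_jd_j=\Big(\sum_j\theta_{ij}c_jd_j\Big)\cdot\xi.$$

Let $c_i$ be the vector in parentheses. By inclusion and Eq. (3), $v_i\in B_i$ and $c_i\in C_i$. This proves Eq. (8), and hence $v_i\in\gamma(C_i)$. □

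**Proof of Corollary 1.** The claim holds at the sources. Suppose that it holds at the predecessors of $i$. Each endpoint of $\hat B_i$ is an evaluation, with directed rounding, of $\sum_j\theta_{ij}w_j$, where $w_j$ is an endpoint of $\hat B_j\subseteq B_j$. By Lemma 1 with $\tau=0$ and inclusion, both endpoints lie in $B_i$. □

**Proof of Theorem 2.** We maintain Eq. (8), extending $\xi$ whenever a variable is created. At a ReLU neuron, the step in the proof of Theorem 1 gives $z_i\in B_i'$ and $z_i=c_i'\cdot\xi$ with $c_i'\in C_i'$. In particular, $z_i\in[l,u]$. Monotonicity of ReLU gives $v_i\in B_i$.

In the first two cases of Eq. (4), take $c_i=c_i'$ and $c_i=0$, respectively. In the third, put

$$\xi_{\rm new}=v_i-\lambda z_i,\qquad c_i=\lambda c_i'+e_{\rm new}.$$

Then $v_i=c_i\cdot\xi$ and $c_i\in C_i$, and the earlier identities are unchanged. Since $0<\lambda\le1$, we have $0\le\xi_{\rm new}=-\lambda z_i\le-\lambda l$ if $z_i\le0$, and $0\le\xi_{\rm new}=(1-\lambda)z_i\le(1-\lambda)u=-\lambda l$ otherwise. In both cases $\xi_{\rm new}\in[0,-l]$. □

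## B Overflow and Underflow

**Proof of Lemma 2.** For now, let operations round between their neighbors in $\mathbb F$ at all magnitudes, including those above $\Omega$.

If $s\in\eta\mathbb Z$, then $\lceil s\rceil\in\eta\mathbb Z$ and $\lceil s\rceil-s\le\mu|s|$. Indeed, if $g(s)\le\eta$, then $g(s)$ divides $\eta$, so $\lceil s\rceil=s$. Otherwise $\eta$ divides $g(s)$, and $g(s)\le\mu|s|$ by Eq. (1).

Run the same tree with $b_j$ in place of $t_j$, always rounding upward in $\mathbb F$. By monotonicity, the value of this run at each node is at least the exact result and the returned value of the original run there. The new run stays in $\eta\mathbb Z$, so Lemma 1 applies to it with $\tau=0$ and puts its result in $\sum_jb_jI$. Symmetrically, the downward run on the $a_j$ gives a lower bound in $\sum_ja_jI$. The original result lies between two points of the interval $\sum_jT_jI$, and hence in it.

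Next, repeat the upward comparison with $\max(b_j,0)$ in place of $b_j$. Its values are nonnegative and do not decrease towards the root. Every exact result of the original run is therefore at most $(1+\Delta)\sum_j\max(b_j,0)\le\Omega$. Symmetrically, it is at least $-\Omega$. An actual evaluation agrees with a run of the kind considered here until its first overflow, so there is no first overflow. □

**Proof of Theorem 3.** Fix any execution. We repeat the induction for the chosen verifier's half of Eq. (8), adding the assertion that no overflow has occurred so far. At neuron $i$, the hypothesis gives $\theta_{ij}v_j\in T_j$. Lemma 2 excludes overflow at $i$ and gives $z_i\in\sum_jT_jI$, as IBP requires.

For the symbolic verifier, Eq. (1) and Lemma 1 with $\tau=\eta$ give $d_j\in I$ and $|r|\le\kappa$ such that

$$z_i=\Big(\sum_j\theta_{ij}c_jd_j+re_0\Big)\cdot\xi,$$

where we used $\xi_0=1$. By inclusion, the vector in parentheses lies in the interval vector of Eq. (6). The activation step is unchanged. □

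**Remark.** The term $[-\kappa,\kappa]e_0$ may be omitted at a neuron if every *entire* product range avoids the set $D$ of Section 5. In that case each leaf errs by at most $\mu|t_j|$. If $S=0$, all errors vanish. Otherwise $\eta\le N\le\mu S$, so by Eq. (1) each addition errs by at most $\mu(S+E)$. Thus Eq. (7) holds with $\tau=0$, and the check of [1] is valid when applied to whole ranges.
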